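# Sharp Dimension Dependence of Statistical Rates for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Gaur and Aggarwal proved that empirical risk minimization over a network with $P$ parameters learns the flow-matching velocity of sub-Gaussian data with statistical error $\widetilde O(L_\ell^2P/n)$. Their prefactor $L_\ell^2$ is at least of the order of the dimension $d$. We determine how much of this factor can be removed. With a standard Gaussian source, the minimax rate for rectified flow is $\widetilde\Theta(d^{1/4}P/n)$. If the data coefficient of the schedule starts like $t^k$, the exponent $1/4$ becomes $1/(4k)$. With a certain sub-Gaussian scale mixture as the source, the minimax rate is $\widetilde\Theta(dP/n)$, so the factor $d$ cannot be improved under the original assumptions. We prove these rates for finite classes and, for polynomial schedules, for one class of fully connected tanh networks. We also give a well-specified finite class on which every class-valued estimator pays the factor $d$, up to logarithms, even with a Gaussian source.

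## 1 Introduction

Flow matching [3, 4] fits a velocity field by least squares and then integrates it to generate samples. The squared velocity error is its central statistical quantity: it equals the excess training loss, and it controls the Wasserstein error of a Lipschitz flow [5].

For sub-Gaussian source and target, Sahoo, Gaur and Aggarwal [1] bound this error by $\widetilde O(L_\ell^2P/n)+O(\varepsilon_{\rm app})$ under empirical risk minimization (ERM). Here $\varepsilon_{\rm app}$ is the approximation error and $L_\ell$ is the Lipschitz constant of the loss. At best, $L_\ell^2$ has order $d$. Their lower bound is $\Omega(1/n)$, in one dimension with one parameter. The later bounds of [2] allow any number of noise draws per observation and retain the factor $d$. We therefore ask:

> How much of the prefactor $L_\ell^2$ is necessary, and how does the necessary part depend on the schedule?

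The answer depends on the source distribution. For a Gaussian source it is a fractional power of $d$.

**Where the fourth root comes from.** Run rectified flow from $N(0,I_d)$ to a mixture of $N(0,I_d)$ and $N(0,2I_d)$. The two components become distinguishable at time $t\asymp d^{-1/4}$, a transition identified in [6]. At that time their velocities differ by $t^2d\asymp\sqrt d$ in squared norm. The mixture weight can be learned only to accuracy $n^{-1/2}$, which suggests an error of

$$
\underbrace{d^{-1/4}}_{\text{duration}}\cdot\underbrace{d^{1/2}}_{\text{squared velocity gap}}\cdot\frac1n=\frac{d^{1/4}}n .
$$

We show that this cost can be forced for every parameter, and that no sub-Gaussian target forces more. If the source has a random scale, the components remain confusable for a constant length of time, and the cost rises to $d/n$.

| Work | Source | Estimator | Statistical error |
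|---|---|---|---|
| [1] | sub-Gaussian | ERM | $\widetilde O(dP/n)$ |
| [2] | Gaussian | ERM with noise reuse | $\widetilde O(dP/n)$ |
| [1] | Gaussian, $d=1$ | any | $\Omega(1/n)$ |
| **Theorems 2, 3, 5** | Gaussian | best possible | $\widetilde\Theta(d^{1/(4k)}P/n)$ |
| **Theorems 4(a), 5** | scale mixture | best possible | $\widetilde\Theta(dP/n)$ |
| **Theorem 4(b)** | Gaussian | valued in a finite class | $\widetilde\Omega(dP/n)$ |

*Table 1. Squared velocity error. The first two rows take each output coordinate to be $\widetilde O(1)$. For a finite class, $P$ stands for its log-cardinality.*

Our contributions are:

- We prove a lower bound of order $d^{1/(4k)}$ per parameter for all estimators, where $k=1$ for rectified flow (Section 5).
- We construct an estimator that attains it, with leading constant one on the approximation error (Section 6).
- We show that the factor $d$ returns if the source is changed or if the estimator must stay in the class (Section 5 and Appendix B).
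- We obtain a polynomial separation between the regression problems posed by different schedules (Section 7).

## 2 Preliminaries

Let $X_0\sim\pi_0$ and $X_1\sim\mu$ be independent vectors in $\mathbb R^d$. The source $\pi_0$ is known. Put

$$
X_t=\alpha_tX_0+\beta_tX_1,\qquad Z_t=\dot\alpha_tX_0+\dot\beta_tX_1,\qquad v_\mu(x,t)=\mathbb E[Z_t\mid X_t=x].
$$

The error of a field $f$ is $\|f-v_\mu\|_\mu^2$, where

$$
\|g\|_\mu^2=\int_0^1\mathbb E|g(X_t,t)|^2\,dt .
$$

For a class $\mathcal F$, let $\varepsilon_{\rm app}=\inf_{f\in\mathcal F}\|f-v_\mu\|_\mu^2$. An estimator receives $n$ independent samples of $\mu$ and may use unlimited independent randomness. This includes the training triples of [1].

Define

$$
\omega_t=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t,\qquad s=\frac{\beta_t^2}{\alpha_t^2},\qquad w(s)=\frac{\alpha_t\omega_t}{2\beta_t}.
$$

We call $s$ the signal-to-noise ratio and $w$ the weight of the schedule. Direct calculation gives

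$$
Z_t=\frac{\dot\alpha_t}{\alpha_t}X_t+\frac{\omega_t}{\alpha_t}X_1,\qquad \frac{\omega_t^2}{\alpha_t^2}\,dt=w(s)\,ds. \tag{1}
$$

Each field $f$ corresponds to a denoiser $m_f$ through

$$
f(x,t)=\frac{\dot\alpha_t}{\alpha_t}x+\frac{\omega_t}{\alpha_t}\,m_f\Big(\frac{\beta_tx}{\alpha_t^2},s\Big).
$$

With $Y_s=sX_1+\sqrt sX_0$, the denoiser of $v_\mu$ is $m_\mu(y,s)=\mathbb E[X_1\mid Y_s=y]$. As in [7], the error becomes a weighted denoising error:

$$
\|f-v_\mu\|_\mu^2=\int_0^\infty w(s)\,\mathbb E|(m_f-m_\mu)(Y_s,s)|^2\,ds. \tag{2}
$$

The *affinity* of two densities is $\int\sqrt{f_0f_1}$. It bounds both error probabilities of the likelihood-ratio test, and

$$
\operatorname{aff}\big(N(0,aI_q),N(0,a'I_q)\big)=\left(1-\Big(\frac{a-a'}{a+a'}\Big)^2\right)^{q/4}. \tag{3}
$$

## 3 Assumptions

**Assumption 1 (Data distributions).** For a fixed $\kappa\ge3$, all unit vectors $u$ and $j\in\{0,1\}$,

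$$
\Pr(|\langle u,X_j\rangle|\ge z)\le2e^{-z^2/\kappa^2}\qquad(z\geq0).
$$

*Remark.* This is the tail assumption of [1]. It holds for every mixture of centered Gaussians with covariances at most $3I$. We use its standard consequences [20]:

$$
|\mathbb EX_j|\le C,\qquad \mathbb Ee^{\langle u,X_j\rangle}\le Ce^{C|u|^2},\qquad \mathbb E|X_j|^4\le Cd^2,\qquad \Pr\big(|X_j|^2>C(d+z)\big)\le e^{-z}.
$$

**Assumption 2 (Schedule of order $k\ge1$).** The functions $\alpha,\beta\in C^1[0,1]$ satisfy $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. The functions $\alpha,\beta,\omega$ are positive on $(0,1)$, and $\dot\beta_t\asymp t^{k-1}$ as $t\downarrow0$.

*Remark.* Near zero we have $s\asymp t^{2k}$ and $w\asymp1/t$. Hence

$$
w(s)\asymp s^{-1/(2k)}\quad(s\le1),\qquad w(s)\le C\quad(s\ge1). \tag{4}
$$

Rectified flow and the sin/cos schedule have order $1$. The schedule $(1-t^k,t^k)$ has order $k$. All these schedules have bounded derivatives, as [1] requires.

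Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and the schedule. We write $\bar d=d+\log n$.

Besides $N(0,I_d)$, we use one other source, $\pi_0^\star$. Let $d_\star=2\lfloor d/4\rfloor$. Draw a standard Gaussian vector and multiply its first $d_\star$ coordinates by $\sqrt R$, where $R$ is independent and uniform on $\{2+i/d_\star:1\le i\le d_\star\}$. This source satisfies Assumption 1.

## 4 Main Results

### 4.1 Prior Result

**Theorem 1** ([1, Theorem 4], specialized)**.** *Let Assumptions 1 and 2 hold. Consider tanh networks with $P$ parameters, depth $D$, spectral norms at most $V\ge1$ and output norm at most $B_v$. With probability at least $1-2/n$, ERM satisfies*

$$
\|\hat v-v_\mu\|_\mu^2\le C\varepsilon_{\rm app}+C(B_v^2+\bar d)\,\frac{PD\log(2nPV)}n .
$$

The factor $B_v^2+\bar d$ is $L_\ell^2$, up to constants.

### 4.2 Our Main Results

Assumption 2 is in force in all four theorems, and every target satisfies Assumption 1.

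**Theorem 2 (Lower bound for a Gaussian source).** *Let $\pi_0=N(0,I_d)$, $M=2^r\ge32$, $n\ge M$ and $d\ge Cr\log r$. There is a family of $2^M$ targets such that every estimator, on some member $\mu$ of the family, satisfies*

$$
\|\hat v-v_\mu\|_\mu^2\ge c\Big(\frac d{r\log r}\Big)^{1/(4k)}\frac Mn
$$

*with probability at least $1/2$.*

**Theorem 3 (Matching upper bound).** *Let $\pi_0=N(0,I_d)$, and let $f_1,\dots,f_N$ be fields, with $N\ge2$. There is an estimator such that*

$$
\mathbb E\|\hat v-v_\mu\|_\mu^2\le\min_j\|f_j-v_\mu\|_\mu^2+C\,\bar d^{\,1/(4k)}\,\frac{\log N}n
$$

*for every target $\mu$ at which all the $f_j$ have finite error.*

*Remark.* For fixed $M$ and $M\le n\le e^d$, the two theorems match without logarithms. For rectified flow, the minimax risk over the family is then $\Theta(d^{1/4}/n)$.

**Theorem 4 (When the factor $d$ is necessary).** *Let $M=2^r\ge32$ and $n\ge M$.*

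*(a) Let $\pi_0=\pi_0^\star$ and $d\ge Cr\log r$. There is a family of $2^M$ targets such that every estimator, on some member, has error at least $c\,dM/n$ with probability at least $1/2$.*

*(b) Let $\pi_0=N(0,I_d)$ and $d\ge Cr\log n$. There is a family of $2^M$ targets such that every estimator that outputs one of their velocity fields has expected error at least $c\,dM/(r^2n)$ on some member.*

Part (b) covers ERM over that class with any time weighting and any number of noise draws.

The minimax rates persist for ordinary networks in which every weight is trainable and counted. Given a width $W$, put $\Lambda=\log(nW)$. Let $\mathcal F$ consist of the fully connected tanh networks of depth $D=\lceil C_1\Lambda\rceil$ with these properties:

- The last hidden layer has width $d$, and the other hidden layers have width $W$.
- The hidden layers have spectral norms at most $V=e^{C_2\Lambda^2}$, biases included.
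- The linear output layer has spectral norm at most $C_3\sqrt\Lambda$.

This class meets the architectural assumption of [1], with $P\asymp W^2\Lambda$ and $B_v^2\le Cd\Lambda$. Define

$$
\mathcal R_n(\pi_0)=\inf_{\hat v}\ \sup_{\mu:\ \varepsilon_{\rm app}\le1/n}\ \mathbb E\|\hat v-v_\mu\|_\mu^2 .
$$

**Theorem 5 (Minimax rates for networks).** *Let $\alpha,\beta$ be polynomials. For suitable constants $C_1,C_2,C_3$, if $W\ge Cd$, $d\ge C\log^2W$ and $n\ge W^2$, then*

$$
c\Big(\frac d{\log^2W}\Big)^{1/(4k)}\frac P{n\Lambda}\le\mathcal R_n\big(N(0,I_d)\big)\le C\,\bar d^{\,1/(4k)}\frac{P\Lambda^3}n
$$

*and*

$$
c\,\frac{dP}{n\Lambda}\le\mathcal R_n(\pi_0^\star)\le C\,\frac{dP\Lambda^4}n .
$$

*The last upper bound is attained by ERM.*

Thus, on a single network class, Theorem 1 is optimal up to logarithms for the source $\pi_0^\star$. For rectified flow from a Gaussian source, the best estimator improves on that bound by a factor $d^{3/4}$, up to logarithms.

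Theorems 2 and 4(a) are proved in Section 5, and Theorem 3 in Section 6. Theorems 4(b) and 5 are proved in Appendices B and C.

## 5 Information-Theoretic Lower Bounds

We place $M$ unknown mixture weights in one target. Index blocks select a weight, and a signal block is drawn using that weight. The error accumulates at times when the index can already be read but the signal is still ambiguous.

### 5.1 The family of targets

Let the *signal block* be the first $d_0$ coordinates, where $d_0$ is even and $4\le d_0\le d/2$. Take $r$ further *index blocks*, each of dimension $d_1=2\lfloor d/(4r)\rfloor$. We write $x^{(0)},x^{(1)},\dots,x^{(r)}$ for the blocks of $x$.

Put $\delta^2=M/(64n)$, so that $\delta\le1/8$. For $\theta\in\{\pm1\}^{\{0,1\}^r}$, define $\mu_\theta$ as follows.

1. Draw $J$ uniformly from $\{0,1\}^r$.
2. Draw a bit $b$ with $\Pr(b=1\mid J)=(1+\delta\theta_J)/2$.
3. Independently draw $X_1^{(0)}\sim N(0,(1+b)I)$ and $X_1^{(i)}\sim N(0,(1+J_i)I)$ for $1\le i\le r$. Draw any remaining coordinates as standard Gaussians.

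Write $v_\theta$ for the velocity field of $\mu_\theta$. We treat both sources together. The Gaussian source corresponds to $R=1$. For $\pi_0^\star$ we take $d_0=d_\star$.

*Remark.* For either source, $X_t$ is a finite mixture of centered Gaussians whose variances lie in $[c,C]$. So $v_\theta$ is smooth in $x$, its $x$-derivatives are continuous in $(x,t)$, and $|v_\theta(x,t)|\le C|x|$. The well-posedness assumption of [1] therefore holds.

Let $\mathbb P_\circ$ be the reference law obtained by setting $\delta=0$. Under $\mathbb P_\circ$, the blocks, together with their latent variables, are independent. Put

$$
\sigma=2b-1,\qquad g_\theta=\mathbb E_\circ[\theta_J\mid X_t],\qquad u=\mathbb E_\circ[\sigma\mid X_t].
$$

Then $g_\theta$ depends only on the index blocks and $u$ only on the signal block. Since $d\mathbb P_\theta/d\mathbb P_\circ=1+\delta\theta_J\sigma$, Bayes' rule gives

$$
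\mathbb E_\theta[F\mid X_t]=\frac{\mathbb E_\circ[F\mid X_t]+\delta\,\mathbb E_\circ[F\theta_J\sigma\mid X_t]}{1+\delta g_\theta u} \tag{5}
$$

for every integrable $F$.

### 5.2 From ambiguity to error

**Lemma 1.** *Let $0<s_1\le1/4$, and suppose that:*

*(i) $d_1s_1^2\ge64\log(64r)$;*

*(ii) for each $s\in[s_1,2s_1]$, the laws of $X_t^{(0)}$ given $b=0$ and given $b=1$ have affinity at least $1/4$.*

*Then for every estimator there is a $\theta$ such that, with probability at least $1/2$,*

$$
\|\hat v-v_\theta\|_{\mu_\theta}^2\ge c\,\frac Mn\,d_0s_1\int_{s_1}^{2s_1}w(s)\,ds .
$$

*Proof.* In Steps 1–3, fix a time $t$ with $s\in[s_1,2s_1]$.

*Step 1: factorization.* Let $h_t=\operatorname{Cov}_\circ(\sigma,Z_t^{(0)}\mid X_t^{(0)})$. Taking $F=Z_t^{(0)}$ in (5) gives

$$
v_\theta^{(0)}=v_\circ^{(0)}+\frac{\delta g_\theta}{1+\delta g_\theta u}\,h_t,
\qquad
v_\theta^{(0)}-v_{\theta'}^{(0)}=\frac{\delta(g_\theta-g_{\theta'})}{(1+\delta g_\theta u)(1+\delta g_{\theta'}u)}\,h_t .
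$$

By independence of the blocks,

$$
\mathbb E_\circ|v_\theta-v_{\theta'}|^2\ge c\,\delta^2\,\mathbb E_\circ(g_\theta-g_{\theta'})^2\ \mathbb E_\circ|h_t|^2. \tag{6}
$$

*Step 2: the index can be read.* An index block of $X_t$ has variance $\alpha_t^2(1+s)$ or $\alpha_t^2(1+2s)$. Since $s\le1/2$, formula (3) bounds the affinity of these two laws by $e^{-d_1s^2/64}$. By (i), testing each block separately gives a decoder $\hat J(X_t)$ with $\mathbb P_\circ(\hat J\ne J)\le1/64$.

Suppose $\theta$ and $\theta'$ differ in at least $M/8$ places, and let $G(j)=\theta_j-\theta'_j$. Then $\mathbb E_\circ G(J)^2\ge1/2$. The conditional mean minimizes squared error, so

$$
\mathbb E_\circ(g_\theta-g_{\theta'})^2\ge\mathbb E_\circ G(J)^2-\mathbb E_\circ\big(G(J)-G(\hat J)\big)^2\ge\frac12-\frac{16}{64}=\frac14. \tag{7}
$$

*Step 3: the signal is ambiguous.* Write $x=X_t^{(0)}$ and $p=\mathbb P_\circ(b=1\mid x)$. Then

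$$
h_t=2p(1-p)\Big(\mathbb E_\circ[Z_t^{(0)}\mid x,b=1]-\mathbb E_\circ[Z_t^{(0)}\mid x,b=0]\Big).
$$

Gaussian conditioning gives

$$
\mathbb E_\circ[X_1^{(0)}\mid x,b,R]=\frac{\beta_t}{\alpha_t^2}\cdot\frac{1+b}{R+s(1+b)}\,x .
$$

If $R=R'=1$, or if $R,R'\in[2,3]$, then

$$
\frac2{R+2s}-\frac1{R'+s}=\frac{2R'-R}{(R+2s)(R'+s)}\ge\frac1{14}.
$$

This bound survives averaging over the posterior laws of the scale given $b=1$ and given $b=0$. With (1), it yields

$$
|h_t|\ge\frac{\omega_t\beta_t}{7\alpha_t^3}\,p(1-p)\,|x| .
$$

The affinity in (ii) equals $2\,\mathbb E_\circ\sqrt{p(1-p)}$. Hölder's inequality therefore gives

$$
8^{-4}\le\Big(\mathbb E_\circ\sqrt{p(1-p)}\Big)^4\le\mathbb E_\circ\big[p^2(1-p)^2|x|^2\big]\cdot\mathbb E_\circ|x|^{-2}.
$$

Every Gaussian component of $x$ has variance at least $\alpha_t^2$, so $\mathbb E_\circ|x|^{-2}\le1/(\alpha_t^2(d_0-2))$. Hence

$$
\mathbb E_\circ|h_t|^2\ge c\,\frac{\omega_t^2}{\alpha_t^2}\,s\,d_0. \tag{8}
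$$

*Step 4: testing.* The Varshamov–Gilbert lemma [8, Lemma 2.9] gives a set $\Theta$ of at least $2^{M/8}$ sign vectors with pairwise Hamming distances at least $M/8$. Integrate (6)–(8) using (1). For distinct $\theta,\theta'\in\Theta$, this gives

$$
\|v_\theta-v_{\theta'}\|_\circ^2\ge4\Delta^2,\qquad \Delta^2:=c\,\delta^2d_0s_1\int_{s_1}^{2s_1}w ,
$$

where $\|\cdot\|_\circ$ is the norm of the reference target $\mu_\circ$. Also,

$$
\mathrm{KL}(\mu_\theta^{\otimes n}\,\|\,\mu_\circ^{\otimes n})\le n\chi^2(\mu_\theta\|\mu_\circ)\le n\delta^2=M/64 .
$$

By Fano's inequality, some $\theta\in\Theta$ has $\|\hat v-v_\theta\|_\circ\ge\Delta$ with probability at least

$$
1-\frac{M/64+\log2}{(M/8)\log2}\ge\frac12 .
$$

Finally, $\|\cdot\|_{\mu_\theta}^2\ge(1-\delta)\|\cdot\|_\circ^2$. ∎

### 5.3 The two sources

*Proof of Theorem 2.* Choose

$$
s_1^2=\frac{64\log(64r)}{d_1}\asymp\frac{r\log r}d,\qquad d_0=2\Big\lfloor\frac1{2s_1^2}\Big\rfloor .
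$$

Condition (i) holds by definition. The assumption on $d$ gives $s_1\le1/4$ and $16\le d_0\le d/2$. By (3), the affinity in (ii) is at least

$$
(1-s_1^2)^{d_0/4}\ge1-d_0s_1^2/4\ge3/4 .
$$

Since $d_0\asymp s_1^{-2}$, Lemma 1 gives the lower bound

$$
c\,\frac Mn\cdot\frac1{s_1}\int_{s_1}^{2s_1}w(s)\,ds. \tag{9}
$$

Now apply (4). ∎

*Proof of Theorem 4(a).* Choose $s_1=1/4$ and $d_0=d_\star$. Condition (i) follows from the assumption on $d$.

For (ii), consider $X_t^{(0)}/\alpha_t$. Given $b=0$, its variance is uniform over the values $2+i/d_0+s$. Given $b=1$, it is uniform over the values $2+i'/d_0+2s$. Pair $i'$ with $i=i'+\lfloor sd_0\rfloor$. Since $s\le1/2$, there are at least $d_0/2$ pairs.

Paired variances differ by at most $1/d_0$, so by (3) each pair of components has affinity at least $1/2$. By Cauchy–Schwarz, the affinity of the two mixtures is at least $d_0^{-1}$ times the sum of the paired affinities, and hence at least $1/4$. Lemma 1 gives the lower bound $c\,dM/n$. ∎

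## 6 The Matching Upper Bound

In this section the source is Gaussian. We prove the following bound for a general weight $w$.

**Proposition 1.** *For $0<s_0\le1$, put*

$$
\bar w=\sup_{s\ge s_0}w(s),\qquad I=\int_0^{s_0}(1+s\bar d)\,w(s)\,ds,
$$

*and suppose both are finite. In the setting of Theorem 3, there is an estimator with*

$$
\mathbb E\|\hat v-v_\mu\|_\mu^2\le\min_j\|f_j-v_\mu\|_\mu^2+C(\bar w+I)\frac{\log N}n .
$$

For $s_0=\bar d^{-1/2}$, formula (4) gives $\bar w+I\le C\bar d^{\,1/(4k)}$. Theorem 3 follows.

We estimate the denoiser separately below and above $s_0$. Write $m_j=m_{f_j}$ and $e_j=(m_j-m_\mu)(Y_s,s)$. Both parts use the progressive mixture principle [9–12] in the following form.

**Lemma 2.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d., and let $\ell_1(\xi),\dots,\ell_N(\xi)$ be integrable. Suppose that each probability vector $q$ is assigned a predictor $F_q$, and that a convex risk $\mathcal E$ satisfies*

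$$
\mathcal E(F_q)\le\mathbb E\Big[-\log\sum_jq_je^{-\ell_j(\xi)}\Big]. \tag{10}
$$

*Let $q^i_j\propto\exp(-\sum_{l\le i}\ell_j(\xi_l))$ and $\hat F=\frac1n\sum_{i=0}^{n-1}F_{q^i}$. Then, for every $j$,*

$$
\mathbb E\,\mathcal E(\hat F)\le\mathbb E\ell_j+\frac{\log N}n .
$$

*Proof.* The terms $-\log\sum_jq_j^ie^{-\ell_j(\xi_{i+1})}$, for $0\le i<n$, telescope to

$$
-\log\Big(\frac1N\sum_je^{-\sum_l\ell_j(\xi_l)}\Big).
$$

For each $j$, this is at most $\log N+\sum_l\ell_j(\xi_l)$. Take expectations, use the independence of $q^i$ and $\xi_{i+1}$, and apply (10) and convexity. ∎

The weights $q^i$ depend only on the differences $\ell_j-\ell_1$. Only these differences need to be observable.

### 6.1 Low signal-to-noise ratio

The label $X_1$ has squared norm of order $d$. However, its posterior variance in any one direction is typically only $O(1+s\bar d)$.

For $s\le1$ we have $|Y_s|\le\sqrt s(|X_1|+|X_0|)$. We can therefore fix $C_0$ so that the event

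$$
\mathcal A_s=\{|Y_s|^2\le C_0s\bar d\}
$$

fails with probability at most $2e^{-4\bar d}$. Put $\rho_s^2=1+s\bar d$.

**Lemma 3.** *There is a constant $a$ such that, for $s\le1$, on $\mathcal A_s$ and for all $u\in\mathbb R^d$,*

$$
|m_\mu(Y_s,s)|\le a\rho_s,\qquad \mathbb E\big[e^{\langle u,X_1-m_\mu(Y_s,s)\rangle}\mid Y_s\big]\le e^{a^2\rho_s^2|u|^2}.
$$

*Proof.* Given $Y_s=y$, the posterior is proportional to $e^{\langle y,x\rangle-s|x|^2/2}\mu(dx)$. By Jensen's inequality, its normalizing constant is at least $e^{-C|y|-Csd}$. Dropping the negative quadratic term in the numerator gives

$$
\mathbb E[e^{\langle u,X_1\rangle}\mid Y_s=y]\le Ce^{C|u+y|^2+C|y|+Csd}\le e^{C|u|^2+C\rho_s^2}.
$$

So every unit projection of $X_1$ has conditional tail at most

$$
\min\{1,2e^{C\rho_s^2-z^2/(4C)}\}\le2e^{-z^2/(C'\rho_s^2)} .
$$

Both claims follow from the standard equivalences for sub-Gaussian variables [20]. ∎

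Assume $I>0$, since otherwise there is nothing to estimate below $s_0$. For each observation, draw $S\in(0,s_0)$ with density $\rho_s^2w(s)/I$, and then draw $Y_S$. Let $\Pi$ be the projection onto the ball of radius $a$, and define

$$
U=\frac{X_1}{\rho_S}\mathbf 1_{\mathcal A_S},\qquad
\phi=\frac{m_\mu(Y_S,S)}{\rho_S}\mathbf 1_{\mathcal A_S},\qquad
\phi_j=\Pi\Big(\frac{m_j(Y_S,S)}{\rho_S}\Big)\mathbf 1_{\mathcal A_S}.
$$

Put $\eta=1/(20a^2)$. We apply Lemma 2 with

$$
\ell_j=\eta\big(|\phi_j-U|^2-|\phi-U|^2\big),\qquad F_q=\sum_jq_j\phi_j,\qquad \mathcal E(F)=\eta\,\mathbb E|F-\phi|^2 .
$$

To verify (10), let $\Delta_j=\phi_j-F_q$ and $z_j=-2\eta\langle\Delta_j,F_q-\phi\rangle$. Then

$$
\sum_jq_jz_j=0,\qquad |z_j|\le4\eta a|\Delta_j|\le\tfrac25 .
$$

Lemma 3 and the identity $\eta-4\eta^2a^2=16\eta^2a^2$ give

$$
\mathbb E\big[e^{-\eta(|\phi_j-U|^2-|F_q-U|^2)}\mid Y_S,S\big]
\le e^{z_j-(\eta-4\eta^2a^2)|\Delta_j|^2}\le e^{z_j-z_j^2}\le1+z_j .
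$$

The $q$-average of the right side is $1$. By Jensen's inequality, the right side of (10) is therefore at least

$$
\eta\,\mathbb E\big(|F_q-U|^2-|\phi-U|^2\big)=\mathcal E(F_q).
$$

Set $\hat m=\rho_s\hat F$ for $s<s_0$. Since $|\phi|\le a$, the projection $\Pi$ does not increase the distance to $\phi$. Off $\mathcal A_s$ the estimate is zero, and Cauchy–Schwarz gives

$$
\mathbb E|m_\mu|^2\mathbf 1_{\mathcal A_s^c}\le Cde^{-2\bar d}\le C/n .
$$

Multiplying the conclusion of Lemma 2 by $I/\eta$, we obtain for every $j$

$$
\int_0^{s_0}w\,\mathbb E|\hat m-m_\mu|^2\,ds\le\int_0^{s_0}w\,\mathbb E|e_j|^2\,ds+CI\,\frac{\log N}n. \tag{11}
$$

### 6.2 High signal-to-noise ratio

Extend each observation to a path $Y_s=sX_1+B_s$, where $B$ is an independent Brownian motion. This path has the marginals used in (2). We need two classical facts [14, Chapter 7].

First, the law of the path on $[0,s]$ has density

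$$
\int e^{\langle Y_s,x\rangle-s|x|^2/2}\mu(dx)
$$

with respect to Wiener measure. This density is positive and depends only on the endpoint. Thus, given $Y_s$, the past is a Brownian bridge, whatever $\mu$ is.

Second, the innovation process

$$
\widetilde B_s=Y_s-\int_0^sm_\mu(Y_u,u)\,du
$$

is a Brownian motion in the filtration of $Y$.

Let $\gamma=w/\bar w\in[0,1]$ on $[s_0,\infty)$, and define

$$
\ell_j(s)=\int_{s_0}^s\gamma\Big(\tfrac12|e_j|^2\,du-\langle e_j,d\widetilde B_u\rangle\Big).
$$

Since $\int\gamma\,\mathbb E|e_j|^2<\infty$, the limit $\ell_j=\ell_j(\infty)$ exists almost surely and in $L^1$. The differences are observable, because

$$
\ell_j(s)-\ell_1(s)=\int_{s_0}^s\gamma\Big\langle m_j-m_1,\ \tfrac12(m_j+m_1)\,du-dY_u\Big\rangle .
$$

For a probability vector $q$, let $q_j(s)\propto q_je^{-\ell_j(s)}$, and define

$$
F_q(y,s)=\sum_j\mathbb E[q_j(s)\mid Y_s=y]\ m_j(y,s).
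$$

The conditional expectation is an average over a Brownian bridge, so $F_q$ does not depend on $\mu$.

Put $\bar e=\sum_jq_j(s)e_j$. By Itô's formula, the process $-\log\sum_jq_je^{-\ell_j(s)}$ has the square-integrable martingale part $-\int\gamma\langle\bar e,d\widetilde B\rangle$. Its drift is

$$
\frac\gamma2\sum_jq_j(s)|e_j|^2-\frac{\gamma^2}2\Big(\sum_jq_j(s)|e_j|^2-|\bar e|^2\Big)\ \ge\ \frac\gamma2|\bar e|^2 .
$$

Moreover, $\mathbb E[\bar e\mid Y_s]=(F_q-m_\mu)(Y_s,s)$. Jensen's inequality now proves (10) for

$$
\mathcal E(F)=\frac12\int_{s_0}^\infty\gamma\,\mathbb E|F-m_\mu|^2\,ds .
$$

Set $\hat m=\hat F$ for $s\ge s_0$. Lemma 2 gives, for every $j$,

$$
\int_{s_0}^\infty w\,\mathbb E|\hat m-m_\mu|^2\,ds\le\int_{s_0}^\infty w\,\mathbb E|e_j|^2\,ds+2\bar w\,\frac{\log N}n. \tag{12}
$$

Adding (11) and (12) for the same $j$, and using (2), proves Proposition 1. ∎

## 7 Schedule-Dependent Constants

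In [1], the schedule enters through a bound $c_Z$ on its derivatives. For a Gaussian source, (9) and Proposition 1 identify a different quantity: **the weight $w$ at signal-to-noise ratio $d^{-1/2}$**. Up to logarithms, the prefactors compare as follows.

| Schedule | $w(s)$ for $s\le1$ | Prefactor in [1] | Optimal prefactor |
|---|---|---|---|
| VP $\beta$-schedule, coefficient floor $\tau\le d^{-1/4}$ | $\asymp1/s$ above the floor | $d/\tau^2$ | $d^{1/2}$ |
| VP sin/cos | $\pi/(4\sqrt s)$ | $d$ | $d^{1/4}$ |
| Rectified flow | $1/(2\sqrt s)$ | $d$ | $d^{1/4}$ |
| $(1-t^k,t^k)$ | $\asymp s^{-1/(2k)}$ | $d$ | $d^{1/(4k)}$ |

The first row falls outside Assumption 2, but the proofs of (9) and Proposition 1 do not use (4). For this variance-preserving (VP) schedule,

$$
\alpha_t=\exp\Big(-\tfrac12\int_0^t\lambda\Big),\qquad \beta_t^2=1-\alpha_t^2,
$$

where the rate $\lambda$ is bounded above and away from zero. The error is integrated over $\{\beta_t\ge\tau\}$. On that range $w=\lambda/(4s)$, and elsewhere we set $w=0$. Formula (9) gives the prefactor $c\sqrt{d/(r\log r)}$. Proposition 1 gives $C(\sqrt{\bar d}+\log(1/\tau))$, so clipping costs at most an additive logarithm.

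*Remark.* By (2), different schedules measure the same denoiser in different norms. The table separates the regression problems that the schedules pose. It does not rank the quality of the generated samples.

## 8 Conclusion

The factor $d$ in the fast rate of [1] is optimal over sub-Gaussian sources. For a Gaussian source, the optimal factor is $d^{1/(4k)}$ up to logarithms, which is $d^{1/4}$ for rectified flow. Attaining it can require an estimator outside the hypothesis class.

Our results concern the velocity error. The upper bound holds in expectation, and its estimator is not computationally efficient for large classes. That estimator also need not inherit the Lipschitz constant of the class, so we do not claim an improved Wasserstein guarantee. It remains open whether a practical training procedure attains the optimal rate while keeping the flow stable.

## Appendix

### A Related Work

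**Upper bounds.** The closest results are [1] and [2, Theorem 3.3 and Proposition 3.1]. Both multiply the entropy of the class by $d$. Kumar, Nagaraj and Sarkar [16] obtain nearly dimension-free bounds for score matching. They assume a Lipschitz true score and a hypercontractive class, and their bound grows with the Lipschitz constant. We make neither assumption.

**Lower bounds.** The bound in [1] uses a one-dimensional Gaussian location family. The nonparametric score rates of [18] and the drifting-target bounds of [17] hold the dimension fixed. Rare mixture components are used for lower bounds in [15] and [17]. Appendix B adapts that idea, using variances in place of distant means so that the tails remain sub-Gaussian.

**Techniques.** Achilli et al. [6] found the time at which Gaussian components with different variances separate. We turn that time scale into an estimation lower bound and show that it is the worst case for sub-Gaussian targets. Lemma 2 and the squared-loss calculation in Section 6.1 follow [9–12]. The use of mixtures for filtering in Gaussian noise appears in [13]. Approximating products by finite differences of tanh is standard; see [19].

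### B Estimators Valued in the Class

*Proof of Theorem 4(b).* Take $q=r+2$ blocks of dimension $d_1=\lfloor d/q\rfloor$. Given a label $z\in\{0,1\}^q$, draw block $i$ from $N(0,(1+z_i)I)$, independently across blocks. Any remaining coordinates are standard Gaussian.

For $\theta\in\{0,1\}^{\{0,1\}^r}$, give probability $1/(2n)$ to each of the $M$ labels $(1,j,\theta_j)$. Give the remaining probability to the zero label. Let $m_\theta$ be the denoiser of this target.

Fix $s\in[1/4,1/2]$. Let $m^z$ be the denoiser of the component with label $z$. It multiplies block $i$ of $y$ by $(1+z_i)/(1+s(1+z_i))$. The two possible multipliers differ by a number in $[1/3,1]$. Under $\theta$, we have $m_\theta(Y_s)=\mathbb E[m^z(Y_s)\mid Y_s]$, so

$$
\mathbb E_\theta|m_{\theta'}-m_\theta|^2=\mathbb E_\theta|m_{\theta'}-m^z|^2-\mathbb E_\theta|m_\theta-m^z|^2. \tag{13}
$$

*The first term.* Suppose that $z$ has probability zero under $\theta'$. Let $\epsilon_i(y)$ be the posterior probability, under $\theta'$, that bit $i$ differs from $z_i$. Then $\sum_i\epsilon_i\ge1$. By Cauchy–Schwarz,

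$$
|m_{\theta'}(y)-m^z(y)|^2\ge\frac19\sum_i\epsilon_i^2|y^{(i)}|^2\ge\frac1{9\sum_i|y^{(i)}|^{-2}} .
$$

Given $z$, we have $\mathbb E|Y_s^{(i)}|^{-2}\le1/(s(d_1-2))$. By Jensen's inequality, the conditional expectation of the right side is at least $cd_1/q$.

Under $\theta$, such labels have total probability $H(\theta,\theta')/(2n)$, where $H$ is the Hamming distance. So the first term of (13) is at least $c\,d\,H(\theta,\theta')/(q^2n)$.

*The second term.* By (3), testing each block gives a decoder $\hat z$ with error probability at most $qe^{-d_1/1024}$. Optimality of the conditional mean gives

$$
\mathbb E_\theta|m_\theta-m^z|^2\le\mathbb E_\theta\big[|Y_s|^2\mathbf 1_{\hat z\ne z}\big]\le Cd\sqrt q\,e^{-d_1/2048}.
$$

*Averaging.* Draw $\theta$ uniformly, and reveal all sample labels to the estimator. Each index $j$ is absent from the sample with probability $(1-1/(2n))^n\ge1/2$. In that case $\theta_j$ remains uniform. So any selected $\hat\theta$ satisfies $\mathbb EH(\theta,\hat\theta)\ge M/4$.

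The average of (13) at $\theta'=\hat\theta$ is therefore at least

$$
c\,\frac{dM}{q^2n}-Cd\sqrt q\,e^{-d_1/2048}.
$$

Since $q\le2+\log_2n$, the second term is at most half of the first when $d\ge Cr\log n$ with $C$ large. Integrating over $s\in[1/4,1/2]$ in (2) completes the proof. ∎

### C Fully Connected Networks

This appendix proves Theorem 5.

#### C.1 Upper bounds

For $\pi_0^\star$, apply Theorem 1 with $B_v^2\le Cd\Lambda$ and $D\log(2nPV)\le C\Lambda^3$. On its failure event, which has probability at most $2/n$, the error is at most $Cd\Lambda$. This gives the stated bound in expectation.

For the Gaussian source, we use [1, Lemma 2]. On $\{|x|\le R\}\times[0,1]$, the class has an internal sup-norm $u$-cover of log-cardinality at most

$$
P\log\big(1+2V\sqrt P\,L_R/u\big),\qquad L_R=DV^{D-1}\max\big\{\sqrt{R^2+2},\sqrt{1+W}\big\}.
$$

Take $u=1/n$ and $R^2=C\bar d$. The log-cardinality is then $O(P\Lambda^3)$. The region $|X_t|>R$ contributes at most $CB_v^2e^{-4\bar d}\le C/n$ to the squared distance between any two networks. Hence the cover has approximation error at most $C/n$, and Theorem 3 applies.

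#### C.2 Simulating arithmetic by tanh networks

A *program* is a sequence of layers of gates. Each gate applies one of the maps $(y,z)\mapsto yz$, $z\mapsto e^{-z}$ or $z\mapsto1/z$ to affine forms in the preceding layer. Values are copied forward by multiplying by $1$. The outputs are affine forms in the last layer.

**Lemma 4.** *Let $A\geq2$. Consider a program with $O(\log A)$ layers, of which $O(1)$ contain reciprocals. Suppose it has at most $W_0\le A$ inputs and at most $W_0$ gates per layer. Suppose that, on an input set $\Omega$:*

- *all coefficients and gate arguments are bounded by $A$;*
- *the arguments of exponential gates are nonnegative;*
- *the arguments of reciprocal gates are at least $1/A$.*

*Then a tanh network of width $O(W_0)$, depth $O(\log A)$ and weights at most $e^{O(\log^2A)}$ approximates each output to within $1/A$ on $\Omega$.*

*Proof.* We first approximate each gate to a prescribed accuracy $\epsilon=e^{-C\log^2A}$.

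*Products.* Since $\tanh''(1)\ne0$,

$$
\frac{\tanh(1+hz)-2\tanh1+\tanh(1-hz)}{h^2\tanh''(1)}=z^2+O(h^2z^4).
$$

Together with $4yz=(y+z)^2-(y-z)^2$, this gives products on $[-2A,2A]^2$ with four neurons and weights polynomial in $A/\epsilon$.

*Exponentials.* For $z\ge-1$,

$$
\frac{e^T}2\Big(1-\tanh\frac{z+T}2\Big)=e^{-z}+O(e^{-T}).
$$

*Reciprocals.* For $z\in[1/(2A),2A]$, start from $(p,q)=(1/(2A),\,1-z/(2A))$ and iterate

$$
(p,q)\mapsto(p(1+q),\,q^2).
$$

The identity $zp=1-q$ is preserved, with $0\le p\le2A$ and $0\le q\le1$. After $j$ steps,

$$
|p-1/z|\le2A\exp\big(-2^j/(4A^2)\big).
$$

So $O(\log A)$ steps suffice. Each step amplifies errors by at most $CA$, so its products need only accuracy $\epsilon\,e^{-O(\log^2A)}$.

*Composition.* On the enlarged domains above, an error $e$ in one program layer becomes at most $CA^4e+\epsilon$ in the next. There are $O(\log A)$ layers. For a large enough constant in $\epsilon$, all arguments stay in the enlarged domains and the final error is at most $1/A$. Merging consecutive affine maps preserves the bound on the weights. ∎

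#### C.3 Lower bounds

Choose an even $r$ such that $K=2^{r/2}$ lies in $[W/(2C'),W/C']$, for a large constant $C'$. Then $M=K^2\asymp P/\Lambda$, and the hypotheses of Theorems 2 and 4(a) hold. It remains to show that each target $\mu_\theta$ of Section 5 has $\varepsilon_{\rm app}\le1/n$. We compute $v_\theta$ by a program in four stages.

*Stage 1: block likelihoods.* Each block has a latent target variance $\lambda\in\{1,2\}$ and a source variance $R$. Here $R=1$ except in the signal block of $\pi_0^\star$. There are $O(d)$ pairs consisting of a block and a latent value. For each pair, with block dimension $q$, compute

$$
\Sigma=\alpha_t^2R+\beta_t^2\lambda,\qquad
a=\frac{\alpha_t\dot\alpha_tR+\beta_t\dot\beta_t\lambda}\Sigma,\qquad
z=\frac{|x^{(i)}|^2}{q\Sigma},\qquad
L=(ze^{1-z})^{q/2}.
$$

Here $\Sigma\in[c,C]$, $|a|\le C$ and $L\in[0,1]$. The schedule is polynomial, and the integer power takes $O(\log d)$ layers by repeated squaring.

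Given the latent value, the velocity on the block is $ax^{(i)}$. The likelihood of that value is $L$ times a factor that does not depend on it.

*Stage 2: reference posteriors.* Under $\mathbb P_\circ$, the latent values of each block are equally likely. Dividing each $L$ by the sum over its block therefore gives the posterior under $\mathbb P_\circ$.

*Stage 3: the parameter table.* Split $J$ into two halves, and regard $\theta$ as a $K\times K$ matrix. Compute the posterior vectors $p',p''\in\mathbb R^K$ of the two halves, multiplying in one bit per layer. One further layer computes the $2K$ numbers

$$
p'_l\,(\theta p'')_l,\qquad p''_l\,(\theta^\top p')_l\qquad(1\le l\le K).
$$

The quantities $g_\theta$ and $\mathbb E_\circ[J_i\theta_J\mid X_t]$ are sums of these numbers. The $K^2$ unknown signs thus enter as coefficients of a layer of width $O(K)$.

*Stage 4: Bayes' rule.* On block $i$, we have $v_\theta^{(i)}=\mathbb E_\theta[a\mid X_t]\,x^{(i)}$. For an index block, $a$ is affine in $J_i$, and (5) gives

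$$
\mathbb E_\theta[J_i\mid X_t]=\frac{\mathbb E_\circ[J_i\mid X_t]+\delta u\,\mathbb E_\circ[J_i\theta_J\mid X_t]}{1+\delta g_\theta u}.
$$

For the signal block,

$$
\mathbb E_\theta[a\mid X_t]=\frac{\mathbb E_\circ[a\mid X_t]+\delta g_\theta\,\mathbb E_\circ[\sigma a\mid X_t]}{1+\delta g_\theta u}.
$$

The denominators are at least $7/8$. The remaining coordinates have the slope $a$ corresponding to $R=\lambda=1$.

This program has $O(d+K)$ gates per layer and $O(\Lambda)$ layers, three of which contain reciprocals.

*The good set.* Let $\Omega$ be the set on which $\|x\|_\infty\le C\sqrt\Lambda$ and every normalizing sum in Stage 2 is at least $(nW)^{-4}$. For the true latent value, $z$ has law $\chi_q^2/q$. The chi-square Chernoff bound then gives $\Pr(L<\zeta)\le2\zeta$ for all $\zeta>0$. A union bound shows that, for every $t$,

$$
\Pr\big((X_t,t)\notin\Omega\big)\le C(nW)^{-3}.
$$

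*The output layer.* Put $V_{\rm out}=C_3\sqrt\Lambda$, with $C_3$ large enough that $\|v_\theta\|_\infty\le V_{\rm out}/2$ on $\Omega$. Extend the program by applying the Taylor polynomial of $\operatorname{artanh}$, of degree $O(\Lambda)$, to each coordinate of $v_\theta/V_{\rm out}$. Horner's rule does this in $O(\Lambda)$ layers.

Apply Lemma 4 with $A=(nW)^C$, padding with copy layers to reach the prescribed depth. Feed the outputs into the last tanh layer, and multiply by $V_{\rm out}$. For suitable $C_1$ and $C_2$, the resulting network $f$ belongs to $\mathcal F$ and satisfies $|f-v_\theta|^2\le1/(2n)$ on $\Omega$.

Finally, $|f|^2\le Cd\Lambda$ everywhere, and $\mathbb E|v_\theta(X_t,t)|^4\le Cd^2$. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most

$$
Cd\Lambda(nW)^{-3}+Cd(nW)^{-3/2}\le\frac1{2n}.
$$

Thus $\|f-v_\theta\|_{\mu_\theta}^2\le1/n$. Theorems 2 and 4(a) now give the two lower bounds of Theorem 5. ∎
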